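\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\erm}{\phi_{ERM}}
\newcommand{\smax}{\operatorname{softmax}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

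\title{Near-Optimal Task Complexity for Data-Driven Tuning of\\ Gradient Descent with Langevin Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many tasks are needed to meta learn the regularizer and the learning rate of Langevin Gradient Descent (LGD). For $d$ parameters and $h$ hyperparameters, Goyal, Rongali, Ray and P\'oczos showed that $\tilde O(dh/\epsilon^6)$ tasks suffice to come within $\epsilon$ of the Bayes risk, treating condition numbers as constants. We prove that $\tilde O(h\sqrt\kappa/\epsilon)$ tasks suffice for empirical risk minimization over stable learning rates, where $\kappa$ is the condition number of the regularizers. The number of parameters and the number of iterations enter only through logarithms. The bound holds for regression and for classification with the exact softmax. It uses only the pseudo-dimension of the regularizer's gradient, and requires neither continuity in the hyperparameters nor algebraic structure in the model. In the same setting we show that every learner needs $\Omega(h\sqrt\kappa/\epsilon)$ tasks in the worst case, so the dependence on each of $h$, $\kappa$ and $\epsilon$ is optimal up to logarithms.
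\end{abstract}

\section{Introduction}
When a learning task comes with few examples, the regularizer largely decides the quality of the predictions. If many related tasks are available, it can be chosen by minimizing the average validation loss across them. Tasks are then the scarce resource, and the basic statistical question is how many of them are needed.

\citet{goyal26} study this question for Langevin Gradient Descent (LGD). On a task $P$ with a convex training loss $L_P$, the algorithm performs $N$ updates
\[
w_{k+1}=w_k-\eta\bigl(\nabla L_P(w_k)+r(w_k;\theta)\bigr)+\sqrt{2\eta}\,\xi_k
\]
in $\R^d$ and averages the predictions of the later iterates. Here $\xi_k$ is standard Gaussian, and $r(\cdot;\theta)$ is the gradient of a strongly convex regularizer with hyperparameters $\theta\in\R^h$. If some $\theta$ describes the prior that generates the tasks, LGD can approximate the Bayes optimal predictor. Their main result is that, for piecewise rational $r$ and piecewise rational models, tuning $(\theta,\eta)$ by empirical risk minimization (ERM) on $\tilde O(dh/\epsilon^6)$ tasks gives excess risk $\epsilon$. The bound is a product of three factors: $h$, the number of iterations $N=\tilde O(d/\epsilon^4)$, and the factor $1/\epsilon^2$ of uniform convergence.

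In this work we replace the second factor by $\sqrt\kappa$, where $\kappa$ is the condition number of the regularizers, and the third by $1/\epsilon$. We also show that no further polynomial improvement is possible in our setting. The difficulty is that $r$ may depend on $\theta$ discontinuously, over an unbounded range, so that discretizing $\theta$ is of no use. We discretize the answers to a short sequence of questions about $r$ instead. The trajectories of LGD on all tasks jointly solve one fixed point equation, which an accelerated method solves with $\tilde O(\sqrt\kappa)$ rounds of approximate evaluations of $r$. However many points are evaluated in a round, its answer takes only $\tilde O(h)$ bits to describe.

Sections \ref{sec:bckg} and \ref{sec:setting} give the background and the setting. Section \ref{sec:lgd} states the assumptions and bounds the error of LGD at the true prior. The upper bounds are in Section \ref{sec:guarantees}, and the lower bound is in Section \ref{sec:lower}.

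\subsection{Summary of Contributions and Technical Novelty}
Let $p$ be the pseudo-dimension of the entries of $r$. For the regularizers of \citet{goyal26} we have $p=O(h)$ (Lemma \ref{lem:gj}).
\begin{enumerate}[leftmargin=*]
\item \textbf{Convergence to the Bayes Risk for Regression.} ERM reaches excess risk $\epsilon$ with probability $1-\delta$ from $\tilde O((p\sqrt\kappa+\log(1/\delta))/\epsilon)$ tasks (Theorem \ref{thm:reg}). With condition numbers treated as constants, this improves the bound of \citet[Theorem 5.4]{goyal26} from $\tilde O(dh/\epsilon^6)$ to $\tilde O(h/\epsilon)$. Remark \ref{rem:compare} compares the hypotheses.
\item \textbf{Convergence to the Bayes Risk for Classification.} The same bound holds for the logarithmic loss (Theorem \ref{thm:class}), which improves their Theorem 5.6 by the same factor. The softmax need not be replaced by a piecewise rational approximation.
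\item \textbf{Covering Numbers of Trajectories.} Both results rest on Theorem \ref{thm:cover}: the trajectories of LGD have metric entropy $\tilde O(p\sqrt{\min\{\kappa,N\}})$. For arbitrary task distributions, $\tilde O(p\sqrt{\min\{\kappa,N\}}/\epsilon^2)$ tasks therefore suffice to compete with the best hyperparameters (Theorem \ref{thm:gen}). The earlier bound is $\tilde O(hN/\epsilon^2)$, so there is a gain even without strong convexity.
\item \textbf{A Matching Lower Bound.} There are families with $p=O(h\log(2\kappa))$ on which every learner, whether or not it uses LGD, needs $\Omega(h\sqrt\kappa/\epsilon)$ tasks for linear or logistic regression (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}
The closest work is \citet{goyal26}, from which we take the algorithm and the problem. We know of no later improvement of its bounds. It belongs to the line of data-driven algorithm design started by \citet{gupta17}, who tune the step size of gradient descent by discretizing it. We treat $\eta$ in the same way. \citet{sharma25} bounds pseudo-dimensions for learning rate schedules. For exact minimizers of the training objective, \citet{balcan23} and \citet{balcan25} study regularized linear models, while \citet{le26} and \citet{nguyen26} study general piecewise polynomial objectives. The last two papers prove pseudo-dimension lower bounds that are linear in $dh$. These do not conflict with our bounds, which concern convex objectives at a positive scale. \citet{chen20} relate the generalization of unrolled solvers to their stability under changes of the parameters, a property that is not available for $\theta$ here. \citet{riou23} obtain rates of order $1/T$ in the number of tasks $T$ for learning a prior, using a Gibbs procedure at the meta level.

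Several ingredients of our proofs are known. Treating a whole trajectory as a fixed point is the idea of Picard iteration, used for sampling by \citet{shen19} and \citet{anari24}. The iteration in Lemma \ref{lem:accel} is a form of Nesterov's method \citep{nesterov18}. That acceleration survives the addition of a monotone operator was shown by \citet{chen17} and \citet{lan21}. We prove the version we need because our operator is not monotone. Building a cover stage by stage is standard for neural networks \citep{anthony99}, and our fast rate uses offset symmetrization \citep{liang15}. The lower bound adapts the smoothed maxima of affine functions from oracle complexity \citep{guzman15}, including a norm term that hides them far from the origin \citep{diakonikolas19}. We index these functions by the paths of a tree to keep the pseudo-dimension small.

\section{Background}\label{sec:bckg}
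Throughout, $c$ is a positive absolute constant that may change from line to line. We assume the usual measurability of suprema and minimizers.

\subsection{Covering Numbers and Uniform Convergence}
The \emph{pseudo-dimension} of a class $\mcG$ of real functions is the VC dimension of the sets $\{(z,t):g(z)\ge t\}$, $g\in\mcG$. The following consequence is standard \citep{anthony99}.

\begin{lemma}\label{lem:sauer}
Let $\mcG$ have pseudo-dimension at most $p$ and take values in $[-M,M]$ at $z_1,\dots,z_k$. For $\nu>0$ there is a set of at most $(1+2kM/\nu)^p$ vectors that approximates every $(g(z_i))_{i\le k}$, $g\in\mcG$, within $\nu$ in each entry.
\end{lemma}
\begin{proof}
Compare each $g(z_i)$ with the thresholds $-M+j\nu$, $1\le j\le 2M/\nu$. By the Sauer--Shelah lemma at most $(1+2kM/\nu)^p$ patterns occur. Keep one vector for each pattern.
\end{proof}

\begin{lemma}\label{lem:dev}
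Let $Z,Z_1,\dots,Z_T$ be i.i.d., let $\hE$ denote the average over $Z_1,\dots,Z_T$, and let $\mcG$ take values in $[-1,1]$. Let $\mcH\ge1$, and let $E$ be a set with $\Pr(Z\notin E)\le1/T$. Suppose that for every list of at most $2T$ points $z_i\in E$ there is $\mcG'\subseteq\mcG$ with $|\mcG'|\le e^{\mcH}$ and $\min_{g'\in\mcG'}\sum_i|g(z_i)-g'(z_i)|\le1$ for all $g\in\mcG$. Then for each $\lambda\in(0,1]$, with probability at least $1-\delta$,
\[
|\E g-\hE g|\le4\lambda\,\E g^2+c\,\frac{\mcH+\log(1/\delta)}{\lambda T}\qquad\text{for all }g\in\mcG.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:dev}.
\end{proof}

\subsection{Goldberg-Jerrum Framework}
A GJ algorithm \citep{gj95,bartlett22} uses the four arithmetic operations and branches on signs. Its \emph{degree} bounds the degrees of the rational functions it computes. Its \emph{predicate complexity} counts the distinct rational functions on which it branches.

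\begin{lemma}\label{lem:gj}
Suppose that for each fixed $w$ and $j$, the map $\theta\mapsto r(w;\theta)[j]$ on $\Theta\subseteq\R^h$ is computed by a GJ algorithm of degree at most $\Delta$ and predicate complexity at most $\Lambda$, where $\Delta,\Lambda\ge1$. Then the class of functions $(w,j)\mapsto r(w;\theta)[j]$, $\theta\in\Theta$, has pseudo-dimension $O(h\log(2\Delta\Lambda))$.
\end{lemma}
\begin{proof}
By Warren's bound \citep[see][]{gj95}, $k$ polynomials of degree at most $\Delta$ on $\R^h$ have at most $(c\Delta(1+k/h))^h$ sign patterns. Suppose that $k$ points with thresholds are shattered. The signs of $2k\Lambda$ numerators and denominators determine all branches. Given the branches, the signs of $2k$ more polynomials determine the comparisons with the thresholds. Hence $2^k\le(c\Delta\Lambda(1+k/h))^{2h}$, which gives the claim.
\end{proof}

\subsection{Convexity and Langevin Algorithms}
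A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. A convex $\beta$-smooth function $U$ on a Euclidean space satisfies \citep[Theorem 2.1.5]{nesterov18}
\begin{equation}\label{eq:smooth}
\tfrac1{2\beta}\|\nabla U(v)-\nabla U(u)\|^2\le U(v)-U(u)-\ip{\nabla U(u)}{v-u}\le\tfrac\beta2\|v-u\|^2 .
\end{equation}
In particular its gradient is cocoercive: $\|\nabla U(v)-\nabla U(u)\|^2\le\beta\ip{\nabla U(v)-\nabla U(u)}{v-u}$. If $U$ is also $\alpha$-strongly convex, $\alpha\ge0$, and $\eta\le1/\beta$, then $w\mapsto w-\eta\nabla U(w)$ is $(1-\alpha\eta)$-Lipschitz.

Let $\alpha>0$ and $\pi\propto e^{-U}$ on $\R^d$. Then $\E_\pi\nabla U=0$, and $\E_\pi\|w-\arg\min U\|^2\le d/\alpha$ \citep[Proposition 1]{durmus19}. An $L$-Lipschitz function has variance at most $L^2/\alpha$ under $\pi$, and is sub-Gaussian about its mean with variance proxy $L^2/\alpha$ \citep{bgl14}.

\begin{theorem}[{\citealp[Theorem 1]{dk19}}]\label{thm:dk}
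Let $U$ be $\alpha$-strongly convex and $\beta$-smooth on $\R^d$, with $\alpha>0$, and let $\eta\le2/(\alpha+\beta)$. The law $\pi_k$ of the chain $w_{k+1}=w_k-\eta\nabla U(w_k)+\sqrt{2\eta}\,\xi_k$ satisfies, in the Wasserstein-2 distance,
\[
W_2(\pi_k,\pi)\le(1-\alpha\eta)^kW_2(\pi_0,\pi)+1.65(\beta/\alpha)\sqrt{\eta d}.
\]
\end{theorem}

\section{Problem Setting and Notation}\label{sec:setting}
The setting is that of \citet{goyal26}. A task $P=(X,y,X_v,y_v)\sim\mcD$ has $n$ training and $n_v$ validation examples. The model is $f(x;w)$ with $w\in\R^d$, and the training loss $L_P(w)$ depends only on $(X,y)$. For regression, $f$ is real valued and we put $\psi=f$. For classification with $m\ge2$ classes, $f$ is a vector of logits and $\psi=\smax\circ f$. Any other map into the probability simplex may replace the softmax. The regularizers are $R_\theta$, $\theta\in\Theta\subseteq\R^h$, with gradients $r(\cdot;\theta)$.

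Write $\phi=(\theta,\eta)$ for the hyperparameters and $Z=(P,\xi)$ for a task together with independent Langevin noise. Let $\hat\psi_\phi^{(i)}$ be the prediction of LGD at $X_v^{(i)}$. For a validation loss $l$, define
\[
\ell_\phi(Z)=\frac1{n_v}\sum_{i}l\bigl(y_v^{(i)},\hat\psi_\phi^{(i)}\bigr),\qquad l_v(\phi)=\E\,\ell_\phi(Z).
\]
Given $T$ independent copies of $Z$, we let $\erm$ be any minimizer of $\hE\,\ell_\phi$ over the range $\Phi$ specified below. If an approximate minimizer is used, a constant times its optimization error is added to our bounds.

A problem is \emph{well-specified} if the following holds for some $\theta^*\in\Theta$. A ground truth $w$ is drawn from the prior $\pi\propto e^{-R_{\theta^*}}$, independently of $(X,X_v)$. Given $w$ and the inputs, the labels are independent, with law $\mcN(f(x;w),1)$ for regression and $\psi(x;w)$ for classification. Finally, $L_P$ is the negative log-likelihood of the training labels, up to an additive constant.

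The risk $B_\pi$ of a predictor is its expected loss per validation example, with the squared loss for regression and the logarithmic loss for classification. In both cases it is minimized by
\[
\psi^{opt,(i)}=\E\bigl[\psi(X_v^{(i)};w)\mid X,y,X_v\bigr].
\]
The \emph{excess risk} of a predictor is its risk minus $B_\pi(\psi^{opt})$.

\section{Langevin Gradient Descent}\label{sec:lgd}
Fix a burn-in length $B$ and an averaging length $b\ge1$, and let $N=B+b$. LGD starts at $w_0=0$ and computes
\begin{equation}\label{eq:lgd}
w_{k+1}=w_k-\eta\bigl(\nabla L_P(w_k)+r(w_k;\theta)\bigr)+\sqrt{2\eta}\,\xi_k\quad(0\le k<N),\qquad
\hat\psi^{(i)}_\phi=\frac1b\sum_{k=B+1}^{N}\psi(X_v^{(i)};w_k),
\end{equation}
where the $\xi_k\sim\mcN(0,I_d)$ are independent. Our upper bounds use the following assumptions.

\begin{assumption}\label{ass:loss}
Each $L_P$ is convex and $\beta_l$-smooth, with $\beta_l>0$, and $G_0=\E\|\nabla L_P(0)\|$ is finite.
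\end{assumption}
\begin{assumption}\label{ass:reg}
Each $R_\theta$ is $\alpha$-strongly convex and $\mu$-smooth, and $\|r(0;\theta)\|\le\rho$. Here $\alpha\ge0$ and $\mu>0$.
\end{assumption}
\begin{assumption}\label{ass:lip}
For every possible validation input $x$, each entry of $\psi(x;\cdot)$ is $L_\psi$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:pdim}
The class of functions $(w,j)\mapsto r(w;\theta)[j]$, $\theta\in\Theta$, has pseudo-dimension at most $p$, where $p\ge1$.
\end{assumption}

We write
\[
\beta=\beta_l+\mu,\qquad \kappa=\mu/\alpha\in[1,\infty],\qquad \bk=\min\{\kappa,N\},\qquad \Phi=\Theta\times(0,1/\beta].
\]
The notation $\tilde O$ hides factors polylogarithmic in $d$, $N$, $m$, $1/\epsilon$ and the constants in the hypotheses. It hides no dependence on $\delta$.

\begin{remark}[Comparison of assumptions]\label{rem:compare}
\citet{goyal26} require $r$, $f$, the loss (or its gradient) and the softmax to be computed by GJ algorithms. We keep only Assumption \ref{ass:pdim}, which follows from their condition on $r$ by Lemma \ref{lem:gj}. It also holds with $p=h$ whenever $r$ is linear in $\theta$.

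On the other hand, their pseudo-dimension bound allows all real $\theta$ and all $\eta$. Our ERM searches over stable learning rates and over regularizers with common bounds $\alpha,\mu,\rho$. For convergence to the Bayes risk, this range only has to contain $\theta^*$. Bounds of the same kind, on the curvature and on the distance to the mode, are already needed to choose $B$ and $b$ in their theorems. The constants $\beta_l$, $\rho$, $G_0$ and $L_\psi$ affect our task bounds only logarithmically.
\end{remark}

The next result is a mean square version of Theorems 4.3 and 4.4 of \citet{goyal26}.

\begin{definition}
Let $\alpha,\varepsilon>0$ and $\zeta=1+L_\psi^2/(\alpha\varepsilon)$. The pair $(B,b)$ is \emph{$\varepsilon$-adequate} if
\[
B\ge12(\beta/\alpha)^2d\zeta\log\bigl(12\zeta(d+\rho^2/\alpha)\bigr)\qquad\text{and}\qquad b\ge144(\beta/\alpha)^2d\zeta^2 .
\]
\end{definition}

\begin{proposition}\label{prop:approx}
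Consider a well-specified problem satisfying Assumptions \ref{ass:loss}--\ref{ass:lip} with $\alpha>0$. If $(B,b)$ is $\varepsilon$-adequate, there is $\phi^\circ\in\Phi$ such that every entry of every $\hat\psi^{(i)}_{\phi^\circ}-\psi^{opt,(i)}$ has second moment at most $\varepsilon$. Moreover, $G_0$ is automatically finite: $G_0\le\rho+\beta\sqrt{M_2}$, where $M_2=2\rho^2/\alpha^2+2d/\alpha$.
\end{proposition}
\begin{proof}
The mode of the prior has norm at most $\rho/\alpha$, so $\E\|w\|^2\le M_2$. Condition on $(X,y,X_v)$. The posterior has the $\alpha$-strongly convex, $\beta$-smooth potential $U=L_P+R_{\theta^*}$. Since $\nabla U$ has posterior mean zero, $\|\nabla U(0)\|\le\beta\,\E[\|w\|\mid X,y]$. Taking expectations gives the bound on $G_0$.

Let $\phi^\circ=(\theta^*,\eta)$ with $\eta=\alpha/(24\beta^2d\zeta)\le1/\beta$. By Theorem \ref{thm:dk}, the squared conditional bias of an entry is at most
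\[
L_\psi^2\bigl(2e^{-2\alpha\eta B}\,\E[\|w\|^2\mid X,y]+8(\beta/\alpha)^2\eta d\bigr).
\]
Two runs with noises $\xi,\xi'$ satisfy $\|w_{k+1}-w'_{k+1}\|\le(1-\alpha\eta)\|w_k-w_k'\|+\sqrt{2\eta}\|\xi_k-\xi_k'\|$. The triangle inequality in $\ell_2$ gives $\sum_k\|w_k-w_k'\|^2\le2\|\xi-\xi'\|^2/(\alpha^2\eta)$. The entry is therefore a Lipschitz function of the Gaussian vector $\xi$, with conditional variance at most $2L_\psi^2/(\alpha^2\eta b)$. Averaging over the task bounds the second moment by
\[
L_\psi^2\Bigl(2e^{-2\alpha\eta B}M_2+8(\beta/\alpha)^2\eta d+\frac2{\alpha^2\eta b}\Bigr).
\]
Each term in the parentheses is at most $1/(3\alpha\zeta)$, and $L_\psi^2/(\alpha\zeta)\le\varepsilon$.
\end{proof}

\section{Generalization Guarantees}\label{sec:guarantees}
We first bound the covering numbers of the trajectories. We then derive the guarantees for regression and for classification.

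\subsection{Covering the Trajectories}
Call $Z=(P,\xi)$ \emph{$A$-bounded} if
\[
\frac{\|\nabla L_P(0)\|+\rho}{\mu}+\sqrt{2/\mu}\,\max_k\|\xi_k\|\le A .
\]
Fix $A$-bounded pairs $Z^1,\dots,Z^s$. Let $\bw(\phi)=(w^t_k)_{t\in[s],\,0\le k\le N}$ be the array of all iterates of \eqref{eq:lgd} on these pairs.

\begin{theorem}\label{thm:cover}
Let Assumptions \ref{ass:loss}, \ref{ass:reg} and \ref{ass:pdim} hold, and let $0<\gamma\le A$. There is a set $\mathcal C$ of arrays with
\[
\log|\mathcal C|\le c\,p\sqrt{\bk}\,\log^2(2sdNA/\gamma)
\]
such that for each $\phi\in\Phi$, some $z\in\mathcal C$ satisfies $\max_{t,k}\|w_k^t-z_k^t\|\le\gamma$.
\end{theorem}

We prepare the proof with two lemmas, in which $\eta\le1/\beta$ is fixed. Let $\bbH$ be the space of arrays with the inner product
\[
\ip uv=\sum_{t=1}^s\sum_{k=0}^N\omega_k\ip{u^t_k}{v^t_k},\qquad\omega_k=2-k/N\in[1,2].
\]
Norms of arrays and gradients with respect to arrays refer to this inner product. The function
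\[
\mcR_\theta(u)=\frac1\mu\sum_{t,k}\omega_kR_\theta(u_k^t)
\]
is $1$-smooth and $(\alpha/\mu)$-strongly convex on $\bbH$. Its gradient has entries $r(u_k^t;\theta)/\mu$. For $g\in\bbH$, let $\sfW(g)$ be the array $z$ given by
\[
z_0^t=0,\qquad z^t_{k+1}=z^t_k-\eta\bigl(\nabla L_{P^t}(z_k^t)+\mu g_k^t\bigr)+\sqrt{2\eta}\,\xi_k^t .
\]
The map $\sfW$ does not depend on $\theta$, and $\bw=\bw(\theta,\eta)$ satisfies $\bw=\sfW(\nabla\mcR_\theta(\bw))$.

\begin{lemma}\label{lem:energy}
For all $g,g'\in\bbH$,
\[
\ip{g-g'}{\sfW(g)-\sfW(g')}\le\tfrac12\|g-g'\|^2-\tfrac1{4N}\|\sfW(g)-\sfW(g')\|^2 .
\]
\end{lemma}
\begin{proof}
Fix a task. At time $k$, let $\delta_k$ be the difference of the two iterates, let $a_k$ be the difference of the gradients of $L_P$ at them, and let $e_k=g_k-g_k'$. Then $\delta_0=0$ and $\delta_{k+1}=\delta_k-\eta(a_k+\mu e_k)$. We use this formula to define $\delta_{N+1}$ as well. By Cauchy--Schwarz, $\eta(\beta_l+\mu)\le1$ and cocoercivity,
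\[
\eta\|a_k+\mu e_k\|^2\le\|a_k\|^2/\beta_l+\mu\|e_k\|^2\le\ip{a_k}{\delta_k}+\mu\|e_k\|^2 .
\]
Expanding $\|\delta_{k+1}\|^2$ and using $\ip{a_k}{\delta_k}\ge0$, we obtain
\[
\ip{e_k}{\delta_k}\le\tfrac12\|e_k\|^2+\frac{\|\delta_k\|^2-\|\delta_{k+1}\|^2}{2\eta\mu}.
\]
Multiply by $\omega_k$ and sum over $0\le k\le N$. Summation by parts gives
\[
\sum_{k=0}^N\omega_k\bigl(\|\delta_k\|^2-\|\delta_{k+1}\|^2\bigr)\le-\frac1N\sum_{k=1}^N\|\delta_k\|^2\le-\frac1{2N}\sum_{k=0}^N\omega_k\|\delta_k\|^2 .
\]
Now use $\eta\mu\le1$ and sum over the tasks.
\end{proof}

Put $\tau=1/(50\sqrt{\bk})$ and $a=\min\{2\tau^2,\alpha/\mu\}$. Since $2\tau^2=\max\{\alpha/\mu,1/N\}/1250$, we have $a+1/(4N)\ge2\tau^2$. Given arrays $q_0,q_1,\dots$, define arrays $u_j,z_j,v_j$ by $v_0=z_0=0$ and
\begin{equation}\label{eq:scheme}
\begin{aligned}
u_j&=(1-\tau)v_j+\tau z_j,\\
z_{j+1}&=\sfW\bigl(q_j+a(z_{j+1}-u_j)+2\tau(z_{j+1}-z_j)\bigr),\\
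v_{j+1}&=(1-\tau)v_j+\tau z_{j+1}.
\end{aligned}
\end{equation}
The middle equation has a unique solution, because the entries of $\sfW(g)$ at time $k+1$ depend only on the entries of $g$ up to time $k$. The iteration is used only in the analysis. It has access to $\theta$ only through the $q_j$.

\begin{lemma}\label{lem:accel}
Let $\bw=\bw(\theta,\eta)$. If $\|q_j-\nabla\mcR_\theta(u_j)\|\le\nu$ for all $j<J$, then
\[
\|z_J-\bw\|^2\le\tau^{-2}e^{-\tau J/3}\|\bw\|^2+2\nu^2/\tau^4 .
\]
\end{lemma}
\begin{proof}
The function
\[
\mcB(v)=\mcR_\theta(v)-\mcR_\theta(\bw)-\ip{\nabla\mcR_\theta(\bw)}{v-\bw}-\tfrac a2\|v-\bw\|^2
\]
is convex and $1$-smooth, and it attains its minimum $0$ at $\bw$. Fix $j<J$ and write
\[
g=\nabla\mcB(u_j),\quad\bar z=z_{j+1}-\bw,\quad D=z_{j+1}-z_j,\quad e=q_j-\nabla\mcR_\theta(u_j),\quad\chi=a\bar z+2\tau D+e .
\]

\emph{Descent.} We have $v_{j+1}-u_j=\tau D=(1-\tau)(v_j-u_j)+\tau(\bw-u_j)+\tau\bar z$. The lower bound in \eqref{eq:smooth} gives $\mcB(u_j)+\ip g{v_j-u_j}\le\mcB(v_j)$ and $\mcB(u_j)+\ip g{\bw-u_j}\le-\frac12\|g\|^2$. The upper bound in \eqref{eq:smooth} then gives
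\begin{equation}\label{eq:descent}
\mcB(v_{j+1})\le(1-\tau)\mcB(v_j)+\tau\bigl(\ip g{\bar z}-\tfrac12\|g\|^2\bigr)+\tfrac{\tau^2}2\|D\|^2 .
\end{equation}

\emph{The middle term.} The arguments of $\sfW$ that produce $z_{j+1}$ and $\bw$ differ by $g+\chi$. By Lemma \ref{lem:energy},
\[
\ip g{\bar z}-\tfrac12\|g\|^2\le\Bigl[\ip g\chi+\tfrac12\|\chi\|^2\Bigr]-\Bigl[\ip\chi{\bar z}+\tfrac1{4N}\|\bar z\|^2\Bigr].
\]
By \eqref{eq:smooth}, $\|g\|\le\|\nabla\mcB(v_{j+1})\|+\tau\|D\|\le\sqrt{2\mcB(v_{j+1})}+\tau\|D\|$. Young's inequality and $a\le2\tau^2$ bound the first bracket from above by
\[
\tfrac12\mcB(v_{j+1})+\tfrac{\tau^2}2\|D\|^2+2\|\chi\|^2\le\tfrac12\mcB(v_{j+1})+25\tau^2\|D\|^2+24\tau^4\|\bar z\|^2+6\nu^2 .
\]
For the second bracket we use $a+1/(4N)\ge2\tau^2$ and $\ip e{\bar z}\ge-\frac{\tau^2}2\|\bar z\|^2-\frac{\nu^2}{2\tau^2}$. It is at least
\[
\tfrac32\tau^2\|\bar z\|^2+\tau\bigl(\|\bar z\|^2-\|z_j-\bw\|^2+\|D\|^2\bigr)-\frac{\nu^2}{2\tau^2}.
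\]
Since $\tau\le1/50$, these bounds combine to
\[
\ip g{\bar z}-\tfrac12\|g\|^2\le\tfrac12\mcB(v_{j+1})+\tau\|z_j-\bw\|^2-(\tau+\tau^2)\|\bar z\|^2-\tfrac\tau2\|D\|^2+\nu^2/\tau^2 .
\]

\emph{Contraction.} Substituting into \eqref{eq:descent}, we find
\[
(1-\tau/2)\mcB(v_{j+1})+(1+\tau)\tau^2\|z_{j+1}-\bw\|^2\le E_j+\nu^2/\tau,
\]
where $E_j=(1-\tau)\mcB(v_j)+\tau^2\|z_j-\bw\|^2$. The left side is at least $(1+\tau/2)E_{j+1}$. Hence $E_J\le(1+\tau/2)^{-J}E_0+2\nu^2/\tau^2$. The claim follows from $E_0\le(\frac12+\tau^2)\|\bw\|^2\le\|\bw\|^2$ and $1+\tau/2\ge e^{\tau/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
\emph{Step 1: the learning rate.} Fix $\theta$ and a task, and let $U=L_P+R_\theta$. The gradient step is nonexpansive, so $\|w_{k+1}\|\le\|w_k\|+\eta\|\nabla U(0)\|+\sqrt{2\eta}\|\xi_k\|$. Thus $\|w_k\|\le kA$. For two rates $\eta=\varsigma^2/\beta$ and $\eta'=\varsigma'^2/\beta$ with $\varsigma,\varsigma'\in(0,1]$, the iterates satisfy
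\begin{align*}
\|w_{k+1}-w'_{k+1}\|&\le\|w_k-w_k'\|+|\varsigma-\varsigma'|\bigl(2\|\nabla U(w_k')\|/\beta+\sqrt{2/\beta}\,\|\xi_k\|\bigr)\\
&\le\|w_k-w'_k\|+2(k+1)A|\varsigma-\varsigma'| .
\end{align*}
So the two trajectories stay within $2N^2A|\varsigma-\varsigma'|$ of each other. At a cost of $\gamma/2$ in accuracy, we may restrict $\eta$ to a grid of $\lceil4N^2A/\gamma\rceil$ values. It remains to find a $\gamma/2$-cover for each fixed $\eta$.

\emph{Step 2: one round.} Let $W=\sqrt{2s(N+1)}\,NA$, so that $\|\bw(\phi)\|\le W$. Let $\nu=\tau^2\gamma/4$ and $k_0=s(N+1)d$. Fix $u\in\bbH$ with $\|u\|\le2W/\tau$. The $k_0$ coordinates of $\nabla\mcR_\theta(u)$ are values, at fixed points, of a class of pseudo-dimension at most $p$. They are bounded in absolute value by $\rho/\mu+2W/\tau\le3W/\tau$. Apply Lemma \ref{lem:sauer} with accuracy $\nu/\sqrt{2k_0}$. This gives a set $Q(u)\subset\bbH$ that approximates every $\nabla\mcR_\theta(u)$, $\theta\in\Theta$, within $\nu$ in norm. Since $1/\tau\le50\sqrt N$,
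\[
\log|Q(u)|\le p\log\Bigl(1+\frac{6k_0\sqrt{2k_0}\,W}{\tau\nu}\Bigr)\le c\,p\log(2sdNA/\gamma).
\]
We fix one such set for every $u$.

\emph{Step 3: all rounds.} Let $J=\lceil(6/\tau)\log(3W/(\tau\gamma))\rceil\le c\sqrt{\bk}\log(2sdNA/\gamma)$. Consider all runs of \eqref{eq:scheme} in which $\|u_j\|\le2W/\tau$ and $q_j\in Q(u_j)$ for every $j<J$. The array $u_j$ is determined by $q_0,\dots,q_{j-1}$. The logarithm of the number of runs is therefore at most $cJp\log(2sdNA/\gamma)$. Our cover consists of their final arrays $z_J$.

Given $\theta$, choose each $q_j\in Q(u_j)$ within $\nu$ of $\nabla\mcR_\theta(u_j)$. This is possible by induction on $j$. Indeed, Lemma \ref{lem:accel} gives $\|z_i\|\le W+W/\tau+\gamma\le2W/\tau$ for all $i\le j$, and $u_j$ is a convex combination of these arrays. The same lemma gives
\[
\|z_J-\bw(\theta,\eta)\|^2\le\gamma^2/9+\gamma^2/8\le\gamma^2/4 .
\]
The norm of $\bbH$ dominates the maximum over $t$ and $k$, which completes the proof.
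\end{proof}

\subsection{Hyperparameter Generalization for Regression}
We begin with a guarantee for arbitrary task distributions, which we will also use for classification. Suppose that the validation loss $l$ takes values in $[0,C]$ and is $L_l$-Lipschitz in the prediction, with respect to the maximum norm. Define
\begin{equation}\label{eq:Gamma}
A_0=\frac{G_0+\rho}\mu+\sqrt{\frac{2Nd}\mu},\qquad
\mcH=p\sqrt{\bk}\,\log^2\Bigl(3TdN\Bigl(1+\frac{L_lL_\psi A_0}C\Bigr)\Bigr),\qquad
\Gamma=\frac{\mcH+\log(1/\delta)}T .
\end{equation}

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{ass:loss}--\ref{ass:pdim} hold, and let $l$ be as above. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item $l_v(\erm)-\inf_{\phi\in\Phi}l_v(\phi)\le c\,C\sqrt\Gamma$.
\item Suppose that a function $\ell_0(Z)$ and a number $V\ge C$ satisfy $|\ell_\phi-\ell_0|\le V$ and $\E(\ell_\phi-\ell_0)^2\le V\,\E(\ell_\phi-\ell_0)$ for all $\phi\in\Phi$. Then
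\[
l_v(\erm)-\E\ell_0\le2\inf_{\phi\in\Phi}\bigl(l_v(\phi)-\E\ell_0\bigr)+c\,V\Gamma .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A=TA_0$, and let $E$ be the set of $A$-bounded pairs. Since $\E\max_k\|\xi_k\|\le\sqrt{Nd}$, Markov's inequality gives $\Pr(Z\notin E)\le1/T$. Given at most $2T$ points of $E$, apply Theorem \ref{thm:cover} with $\gamma=\min\{A,C/(4TL_lL_\psi)\}$. If $\phi$ and $\phi'$ are approximated by the same array, then $|\ell_\phi-\ell_{\phi'}|\le2\gamma L_lL_\psi\le C/(2T)$ at each of the points. Keep one $\phi$ for each array that is used. This shows that the classes $\{\ell_\phi/C\}$ and $\{(\ell_\phi-\ell_0)/V\}$ satisfy the hypothesis of Lemma \ref{lem:dev} with $c\mcH$ in place of $\mcH$.

Part (a) is trivial if $\Gamma>1$. Otherwise apply that lemma to the first class with $\lambda=\sqrt\Gamma$.

For part (b), put $g_\phi=(\ell_\phi-\ell_0)/V$, so that $\E g_\phi^2\le\E g_\phi$. With $\lambda=1/12$ the lemma gives $|\E g_\phi-\hE g_\phi|\le\frac13\E g_\phi+c\Gamma$ for all $\phi$. Hence, for every $\phi$,
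\[
\tfrac23\E g_{\erm}\le\hE g_{\erm}+c\Gamma\le\hE g_\phi+c\Gamma\le\tfrac43\E g_\phi+2c\Gamma .\qedhere
\]
\end{proof}

\citet{goyal26} assume that the squared loss is bounded. Gaussian labels are unbounded, so we assume sub-Gaussian labels and obtain boundedness by clipping. Let $\clip$ denote the projection onto $[-M,M]$.

\begin{theorem}\label{thm:reg}
Consider a well-specified regression problem satisfying Assumptions \ref{ass:loss}--\ref{ass:pdim} with $\alpha>0$. Suppose that $\E\exp((y_v^{(i)})^2/\sigma^2)\le2$ for all $i$. Let $\epsilon\in(0,1)$, let $(B,b)$ be $(\epsilon/16)$-adequate, and let $T\ge3$. Put $M=\sigma\sqrt{\log T}$, and compute $\erm$ with the loss $l(y,y')=(\clip y-\clip y')^2$. Then with probability at least $1-\delta$,
\[
B_\pi(\clip\hat\psi_{\erm})-B_\pi(\psi^{opt})\le\frac\epsilon2+\frac{c\,\sigma^2\log T}{T}\Bigl(p\sqrt\kappa\,\log^2\bigl(3TdN(1+L_\psi A_0/\sigma)\bigr)+\log\frac1\delta\Bigr).
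\]
In particular, excess risk $\epsilon$ is reached with
\[
T=\tilde O\Bigl(\frac{\sigma^2\,(p\sqrt\kappa+\log(1/\delta))}{\epsilon}\Bigr)\quad\text{tasks.}
\]
\end{theorem}
\begin{proof}
For a random vector $u\in\R^{n_v}$ depending on a fresh $Z$, write $\|u\|_{\mcD}^2=\E\|u\|^2/n_v$. Let $\hat f_\phi=\clip\hat\psi_\phi$, $\bar y=\clip y_v$ and $\bar f=\E[\bar y\mid X,y,X_v]$, and put $\ell_0=\|\bar y-\bar f\|^2/n_v$. The noise $\xi$ is independent of the task, and $\psi^{opt}=\E[y_v\mid X,y,X_v]$. By orthogonality,
\[
l_v(\phi)-\E\ell_0=\|\hat f_\phi-\bar f\|_\mcD^2,\qquad B_\pi(\hat f_\phi)-B_\pi(\psi^{opt})=\|\hat f_\phi-\psi^{opt}\|_\mcD^2 .
\]
The difference $\ell_\phi-\ell_0$ is the average over $i$ of $(\hat f_\phi^{(i)}-\bar f^{(i)})(\hat f_\phi^{(i)}+\bar f^{(i)}-2\bar y^{(i)})$. The second factor is at most $4M$ in absolute value, so $\E(\ell_\phi-\ell_0)^2\le16M^2\|\hat f_\phi-\bar f\|_\mcD^2$. Theorem \ref{thm:gen}(b) therefore applies with $C=4M^2$, $L_l=4M$ and $V=16M^2$.

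For real $y$ we have $(y-\clip y)^2\le(y^2-M^2)_+\le\sigma^2e^{(y^2-M^2)/\sigma^2}$. By Jensen's inequality, $\|\bar f-\psi^{opt}\|_\mcD^2\le2\sigma^2/T$. Take $\phi^\circ$ from Proposition \ref{prop:approx}. The entries of $\bar f$ lie in $[-M,M]$, so
\[
\|\hat f_{\phi^\circ}-\bar f\|_\mcD^2\le\|\hat\psi_{\phi^\circ}-\bar f\|_\mcD^2\le\epsilon/8+4\sigma^2/T .
\]
With probability at least $1-\delta$, it follows that
\[
\|\hat f_{\erm}-\psi^{opt}\|_\mcD^2\le2\|\hat f_{\erm}-\bar f\|_\mcD^2+4\sigma^2/T\le\epsilon/2+20\sigma^2/T+cM^2\Gamma .
\]
Finally, $L_l/C=1/M\le1/\sigma$ and $\bk\le\kappa$.
\end{proof}

\subsection{Hyperparameter Generalization for Classification}
\citet{goyal26} assume that all predicted probabilities are at least some $a>0$. We enforce this by mixing with the uniform distribution, and we account for the resulting error.

\begin{theorem}\label{thm:class}
Consider a well-specified classification problem satisfying Assumptions \ref{ass:loss}--\ref{ass:pdim} with $\alpha>0$. Let $\epsilon\in(0,1)$ and $a=\epsilon/(18m^2)$, and let $(B,b)$ be $ma^2$-adequate. Predict $F_\phi=(1-ma)\hat\psi_\phi+a\mathbf 1$, and compute $\erm$ with the logarithmic loss of $F_\phi$. Then with probability at least $1-\delta$,
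\[
B_\pi(F_{\erm})-B_\pi(\psi^{opt})\le\epsilon/2+c\log(1/a)\,\Gamma,
\]
where $\Gamma$ is given by \eqref{eq:Gamma} with $C=\log(1/a)$ and $L_l=1/a$. In particular, excess risk $\epsilon$ is reached with $T=\tilde O((p\sqrt\kappa+\log(1/\delta))/\epsilon)$ tasks.
\end{theorem}
\begin{proof}
Fix a validation example with label $y$, drop its index, and let $V=2+\log(1/a)$. Put
\[
g=\log\frac{\psi^{opt}[y]}{F_\phi[y]},\qquad g'=\log\frac{\max\{\psi^{opt}[y],a\}}{F_\phi[y]} .
\]
Given $(X,y,X_v,\xi)$, the validation label has law $\psi^{opt}$. Hence $\E e^{-g}\le1$, and $\E g'\le\E g+ma$ because $t\log(a/t)\le a$ for $0<t\le a$. Since $F_\phi[y]\ge a$, we also have $g\le g'$ and $|g'|\le\min\{|g|,\log(1/a)\}$.

We use the standard inequality $t^2\le(2+t_+)(t-1+e^{-t})$. For $t\le0$ it follows from Taylor's theorem. For $t\ge0$ the difference of the two sides is $t-2+(2+t)e^{-t}$, which vanishes at $0$ and is nondecreasing. Therefore
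\[
\E g'^2\le\E g^2\le V\,\E(g-1+e^{-g})\le V\,\E g\le V\,\E g' .
\]
Let $\ell_0$ be the average of $-\log\max\{\psi^{opt}[y],a\}$ over the validation examples. By convexity of the square, Theorem \ref{thm:gen}(b) applies. Writing $\mathcal E(\phi)$ for the excess risk of $F_\phi$, which is the average of $\E g$, we obtain
\[
\mathcal E(\erm)\le2\bigl(\mathcal E(\phi^\circ)+ma\bigr)+cV\Gamma ,
\]
with $\phi^\circ$ from Proposition \ref{prop:approx}. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so $\E g\le\E\|F_{\phi}-\psi^{opt}\|^2/a$. Moreover,
\[
F_{\phi^\circ}-\psi^{opt}=(1-ma)(\hat\psi_{\phi^\circ}-\psi^{opt})+a(\mathbf 1-m\psi^{opt}),\qquad\|\mathbf 1-m\psi^{opt}\|\le m .
\]
Hence $\mathcal E(\phi^\circ)\le(2/a)(m\cdot ma^2+m^2a^2)=4m^2a$. The claim follows from $8m^2a+2ma\le9m^2a=\epsilon/2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section a \emph{learner} is any randomized map from $T$ tasks to a predictor. It knows the family of priors and the distribution of the inputs, but not $\theta^*$. We consider linear regression, $f(x;w)=\ip xw$, and logistic regression, $f(x;w)=(0,\ip xw)$.

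\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $h,n,n_v\ge1$, $\kappa\ge1$ and $0<\epsilon\le c_0$. For linear regression and for logistic regression, there are an input distribution and a family $\{R_\theta:\theta\in\Theta\subset\R^h\}$ such that:
\begin{enumerate}[label=(\alph*)]
\item For every $\theta^*\in\Theta$, the well-specified problem satisfies Assumptions \ref{ass:loss}--\ref{ass:pdim} with $\alpha=\beta_l=1$, $\mu=\kappa$, $L_\psi=\sqrt2$ and $p=O(h\log(2\kappa))$. Both $d$ and $\rho$ are bounded by polynomials in $h$ and $\kappa$. For regression, $\sigma=O(1)$.
\item For every learner that uses $T\le c_0h\sqrt\kappa/\epsilon$ tasks, there is $\theta^*\in\Theta$ under which its excess risk exceeds $\epsilon$ with probability at least $1/3$.
\end{enumerate}
For $\kappa=1$ the family is Gaussian, with $r(w;\theta)=w-(0,\theta)$.
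\end{theorem}

By (a), with the smallest adequate $B$ and $b$, Theorems \ref{thm:reg} and \ref{thm:class} match this bound up to factors polylogarithmic in $h$, $\kappa$ and $1/\epsilon$. The main step is to find $e^{\Omega(\sqrt\kappa)}$ priors with separated means whose gradients at any one point take only polynomially many values.

\begin{lemma}\label{lem:tree}
For each integer $K\ge4$ there are $d_0=O(K^7)$ and functions $R_\vartheta$ on $\R^{d_0}$, $\vartheta\in\{0,\dots,2^K-1\}$, with the following properties. Let $s=10\sqrt{d_0}$.
\begin{enumerate}[label=(\roman*)]
\item $R_\vartheta$ is $1$-strongly convex and $(1+12800K^2)$-smooth, and $\|\nabla R_\vartheta(0)\|\le4s\sqrt{2K}$.
\item The distributions $\pi_\vartheta\propto e^{-R_\vartheta}$ have means at pairwise distance at least $s$, and $\E_{\pi_\vartheta}\|w\|^2\le9s^2$.
\item For each $w$, the sequence $\vartheta\mapsto\nabla R_\vartheta(w)$ changes value $O(K^3)$ times.
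\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $D=2K$, $\gamma=D^{-3/2}/400$ and $\iota=\gamma^2/800$, so that $D\iota\le1/400$. Write $\vartheta$ with $K$ binary digits. For $j\in[D]$, the \emph{node} of $\vartheta$ at level $j$ is the pair formed by $j$ and the leading $\min\{j,K\}$ digits of $\vartheta$. These $D$ nodes form the \emph{path} of $\vartheta$. Each node has at most two children, and the set of $\vartheta$ whose path contains it is an interval.

There are at most $D2^K$ nodes. Assign to them unit vectors in $\R^{d_0}$ whose pairwise inner products are at most $\iota$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $d_0=O(K/\iota^2)=O(K^7)$. Let $v_{\vartheta,j}$ be the vector of the node of $\vartheta$ at level $j$. Define
\[
H_\vartheta(w)=\max\Bigl\{2\|w\|-4,\ \max_{j\in[D]}\bigl(-\ip{v_{\vartheta,j}}w-j\gamma\bigr)\Bigr\},\qquad
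\tilde H_\vartheta(w)=\min_z\Bigl(H_\vartheta(z)+\frac4\gamma\|z-w\|^2\Bigr).
\]
The function $H_\vartheta$ is convex and $2$-Lipschitz. Its Moreau envelope $\tilde H_\vartheta$ is therefore convex, $2$-Lipschitz and $(8/\gamma)$-smooth, with $H_\vartheta-\gamma/4\le\tilde H_\vartheta\le H_\vartheta$. The minimizing $z$ satisfies $\nabla\tilde H_\vartheta(w)=8(w-z)/\gamma$, so it lies within $\gamma/4$ of $w$. Thus $\nabla\tilde H_\vartheta(w)$ is determined by the restriction of $H_\vartheta$ to the closed ball of radius $\gamma/4$ around $w$. Put
\[
\Psi_\vartheta(w)=\sqrt D\,\tilde H_\vartheta(w)+\tfrac12\|w\|^2,\qquad R_\vartheta(w)=4s^2\,\Psi_\vartheta\bigl(w/(2s)\bigr).
\]
Property (i) follows, since $8\sqrt D/\gamma=12800K^2$.

\emph{Proof of (ii).} Let $\bar v_\vartheta=D^{-1/2}\sum_jv_{\vartheta,j}$. Then $\|\bar v_\vartheta\|^2\le1+D\iota$ and $\sqrt D\ip{v_{\vartheta,j}}{\bar v_\vartheta}\ge1-D\iota$. Also $2\|\bar v_\vartheta\|-4\le-1$. Hence
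\[
\Psi_\vartheta(\bar v_\vartheta)\le-(1-D\iota)+\tfrac12\|\bar v_\vartheta\|^2 .
\]
A maximum is at least an average, so $\tilde H_\vartheta(w)\ge-D^{-1/2}\ip{\bar v_\vartheta}w-D\gamma$. This gives
\[
\Psi_\vartheta(w)\ge\tfrac12\|w-\bar v_\vartheta\|^2-\tfrac12\|\bar v_\vartheta\|^2-1/400 .
\]
The minimizer $w_\vartheta$ of $\Psi_\vartheta$ therefore satisfies $\frac12\|w_\vartheta-\bar v_\vartheta\|^2\le3/400$, so $\|w_\vartheta-\bar v_\vartheta\|\le0.15$.

Two distinct paths differ at all levels $j\ge K$. So $\sqrt D(\bar v_\vartheta-\bar v_{\vartheta'})$ is a signed sum of the vectors of $k$ distinct nodes, with $D\le k\le2D$. It follows that $\|\bar v_\vartheta-\bar v_{\vartheta'}\|^2\ge(k/D)(1-k\iota)\ge0.99$. The modes $2sw_\vartheta$ of the $\pi_\vartheta$ are thus at pairwise distance at least $1.38s$, and they have norm at most $2.4s$. Property (ii) follows from $\E_{\pi_\vartheta}\|w-2sw_\vartheta\|^2\le d_0=(s/10)^2$.

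\emph{Proof of (iii).} Fix $w$, and let $\mathcal O$ be the closed ball of radius $\gamma/4$ around it. It suffices to show that the restriction of $H_\vartheta$ to $\mathcal O$ changes $O(K^3)$ times. If $\|w\|\ge5$, then $2\|z\|-4\ge\|z\|$ on $\mathcal O$. The norm term then dominates, and the restriction does not depend on $\vartheta$.

Let $\|w\|<5$. Call a node with vector $v$ \emph{heavy} if $|\ip vw|>\gamma/4$, and \emph{light} otherwise. Suppose there are $k$ heavy nodes. Summing their vectors with suitable signs gives $k\gamma/4\le5\sqrt{k+k^2\iota}$, so $k\le800/\gamma^2=O(K^3)$. Let $\mathcal V$ consist of the heavy nodes, their children and the two nodes at level $1$. Then $|\mathcal V|=O(K^3)$.

On $\mathcal O$, the affine term of a light node at level $j$ lies within $\gamma/2$ of $-j\gamma$. On any path, the first light node therefore dominates all later light nodes, and it belongs to $\mathcal V$. So on $\mathcal O$ we may drop from $H_\vartheta$ all nodes outside $\mathcal V$. The restriction is then determined by the membership of $\vartheta$ in $|\mathcal V|$ intervals, and it changes at most $2|\mathcal V|$ times.
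\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The instance.} Let $K=\lfloor\sqrt{(\kappa-1)/12800}\rfloor$. If $K\ge4$, take the $q=2^K$ functions of Lemma \ref{lem:tree}. Otherwise take $d_0=s=1$ and the $q=16$ functions $R_\vartheta(w)=(w-\vartheta)^2/2$, $\vartheta\in\{-8,\dots,7\}$. In both cases $q\ge16$, $\log q\ge c\sqrt\kappa$ and $d_0\le s^2$. The means $\mathsf m_\vartheta$ are $s$-separated, and $\E_{\pi_\vartheta}\|w\|^2\le100s^2$. For $w=(w^0,w^1,\dots,w^h)\in\R\times(\R^{d_0})^h$, put
\[
R_\theta(w)=\tfrac12(w^0)^2+\sum_{i=1}^hR_{\theta_i}(w^i).
\]
All training inputs are $0$. Let $t\in(0,1]$ be a number to be chosen later. Each task draws $I\in[h]$ and $u\in\{\pm1\}^{d_0}$ uniformly. All its validation inputs equal the vector $x$ for which
\[
\ip xw=w^0+\chi,\qquad\chi=(t/s)\ip u{w^I}.
\]

\emph{Proof of (a).} The training loss is constant, and $\|x\|\le\sqrt2$. Given $x$, the variable $\ip xw$ is sub-Gaussian about its mean with variance proxy $2$. This mean is $(t/s)\ip u{\mathsf m_{\theta^*_I}}$, which is sub-Gaussian in $u$ with variance proxy $100$. So $\sigma=O(1)$. The bounds on $\alpha,\mu,d,\rho$ follow from the construction.

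Each entry of $r(w;\theta)$ depends on at most one $\theta_i$. Suppose a shattered set has $k$ points in block $i$. In the Gaussian case $k\le1$. Otherwise Lemma \ref{lem:tree}(iii) gives $2^k\le1+O(kK^3)$, so $k=O(\log K)$. Summing over the blocks gives $p=O(h\log(2\kappa))$.

\emph{Separation.} When $\theta^*_I=\vartheta$, the Bayes prediction is a function $\varphi_\vartheta(u)$. For classification we identify it with the probability of the second class. For regression $\varphi_\vartheta(u)=(t/s)\ip u{\mathsf m_\vartheta}$, and these functions are $t$-separated in $L^2(u)$.

For classification $\varphi_\vartheta(u)=\E[\varphi(\chi)\mid u]$, where $\varphi(z)=\E(1+e^{-w^0-z})^{-1}$. With $c_1=\varphi'(0)\in(0,1/4]$, we have $|\varphi(z)-\frac12-c_1z|\le z^2$. Furthermore, $\E[\chi^2\mid u]\le(t/s)^2(\ip u{\mathsf m_\vartheta}^2+d_0)$. This has $L^2(u)$ norm at most $175t^2$, because $\E\ip u{\mathsf m}^4\le3\|\mathsf m\|^4$. So the separation is at least $c_1t-350t^2$. For $t\le c_1/700$, the functions $\varphi_\vartheta$ are therefore $(c_1t/2)$-separated in both models.

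\emph{From prediction to testing.} The training labels of a fresh task are independent of everything else. Average the learned predictor over these labels, over its own randomness and over the validation examples, and call the result $\bar\varphi(I,u)$. By Jensen's inequality, together with Pinsker's inequality for classification, the excess risk is at least
\[
\frac1h\sum_{i=1}^h\|\bar\varphi(i,\cdot)-\varphi_{\theta^*_i}\|_{L^2(u)}^2 .
\]
Let $\hat\theta_i$ index the function $\varphi_\vartheta$ nearest to $\bar\varphi(i,\cdot)$. If $\hat\theta_i\ne\theta_i^*$, the $i$th norm is at least $c_1t/4$. Choose $t^2=128\epsilon/c_1^2$, which is permitted if $c_0$ is small enough. Then the excess risk is at least $2\epsilon$ whenever at least a quarter of the $\hat\theta_i$ are wrong.

\emph{Information.} Draw $\theta^*$ uniformly from $\Theta$, fix $i$, and condition on the other coordinates of $\theta^*$. Compare the law of one task with the law obtained by setting $w^i=0$, which does not depend on $\theta_i^*$. The two differ only when $I=i$, and the labels depend on $w$ only through $w^0+\chi$. By data processing and convexity, their Kullback--Leibler divergence is at most
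\[
\frac1{2h}\,\E[\chi^2\mid I=i]\le\frac{50t^2}h .
\]
The coordinates of $\theta^*$ are independent, so the mutual information between $\theta_i^*$ and the $T$ tasks is at most $50t^2T/h$. For $T\le c_0h\sqrt\kappa/\epsilon$ and small enough $c_0$, this is at most $\frac14\log q$. Since $q\ge16$, Fano's inequality gives $\Pr(\hat\theta_i\ne\theta_i^*)\ge1/2$.

The fraction of wrong coordinates thus has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. The same must hold for some fixed $\theta^*$.
\end{proof}

\begin{remark}[Scope of the lower bound]\label{rem:scope}
The Gaussian family with linear regression satisfies the GJ conditions of \citet{goyal26}. The rate $h/\epsilon$ is therefore optimal up to logarithms for their class of models and regularizers at constant condition number. The family for large $\kappa$ satisfies the hypothesis of Lemma \ref{lem:gj} with $\Delta=1$ and $\Lambda=O(\kappa^{3/2})$, where the GJ algorithm may depend on $w$. We do not claim that the factor $\sqrt\kappa$ is necessary when a single GJ algorithm of small complexity computes $r$ jointly from $(w,\theta)$.
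\end{remark}

\section{Discussion and Future Work}
Under Assumptions \ref{ass:loss}--\ref{ass:pdim}, the worst-case number of tasks needed to come within $\epsilon$ of the Bayes risk is $p\sqrt\kappa/\epsilon$ up to logarithmic factors, and ERM over the hyperparameters of LGD attains it. Running the sampler for longer, or adding parameters at fixed $p$ and $\kappa$, increases the number of tasks only polylogarithmically.

We have not optimized the logarithmic factors, and the dependence on $\kappa$ for the narrower class in Remark \ref{rem:scope} remains open. Like \citet{goyal26}, we assume access to an empirical minimizer and do not bound the cost of finding it. Our argument also uses convexity and $\eta\le1/\beta$ in Lemma \ref{lem:energy}. Larger learning rates and multimodal priors would need a substitute for that inequality.

\appendix
\section{Uniform Convergence with a Second Moment Offset}\label{app:dev}
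\begin{proof}[Proof of Lemma \ref{lem:dev}]
Let
\[
\Xi=T\sup_{g\in\mcG}\bigl(\E[g-\lambda g^2]-\hE[g+\lambda g^2]\bigr).
\]
Introduce an independent copy $Z_1',\dots,Z_T'$ of the sample and independent uniform signs $\varepsilon_t$. Jensen's inequality and the exchangeability of $Z_t$ and $Z_t'$ give
\[
\E e^{\lambda\Xi}\le\E\exp\Bigl(\lambda\sup_{g\in\mcG}S(g)\Bigr),\qquad
S(g)=\sum_{t=1}^T\Bigl[\varepsilon_t\bigl(g(Z_t')-g(Z_t)\bigr)-\lambda g(Z_t')^2-\lambda g(Z_t)^2\Bigr].
\]
Condition on the $2T$ points. For a fixed $g$ we have $\E_\varepsilon e^{\lambda S(g)}\le1$, because $\cosh(\lambda(x-x'))\le e^{\lambda^2(x^2+x'^2)}$.

Let $k$ be the number of points outside $E$, and take $\mcG'$ for the remaining points. Every $g$ is within $\ell_1$ distance $1+2k$ of some $g'\in\mcG'$ on all $2T$ points. The function $S$ is $3$-Lipschitz for this distance. Hence
\[
\E e^{\lambda\Xi}\le e^{\mcH+3}\,\E e^{6k}\le e^{\mcH+3}(1+e^6/T)^{2T}\le e^{\mcH+c}.
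\]
Put $\Gamma'=(\mcH+c+\log(3/\delta))/T$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:offset}
\E[g-\lambda g^2]\le\hE[g+\lambda g^2]+\Gamma'/\lambda\qquad\text{for all }g\in\mcG .
\end{equation}

The classes $-\mcG$ and $\{-g^2/2:g\in\mcG\}$ satisfy the same hypotheses. Apply \eqref{eq:offset} to the second of them with $\lambda=1$. Since $g^4\le g^2$, this gives $\hE g^2\le3\E g^2+4\Gamma'$. Now apply \eqref{eq:offset} to $\mcG$ and $-\mcG$ with the given $\lambda$. With probability at least $1-\delta$, all $g\in\mcG$ satisfy
\[
|\E g-\hE g|\le\lambda\bigl(\E g^2+\hE g^2\bigr)+\Gamma'/\lambda\le4\lambda\,\E g^2+5\Gamma'/\lambda .
\]
Since $\mcH\ge1$, this is the claim.
\end{proof}

\end{document}
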